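# Continuous-Time Fictitious Play Almost Always Stops Switching in Every Potential Game Without Duplicate Actions

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study fictitious play (FP) in finite potential games with no assumption on the equilibrium set. On every continuous-time FP path there is a finite time after which each action still in use is an exact best response at all times. If no agent has two payoff-identical actions, it follows that from almost every prior, play switches finitely often and ends at a single pure Nash equilibrium. Convergence to a pure equilibrium with arbitrarily many agents was previously known for regular games. We then turn to discrete-time decentralized fictitious play (DFP) on time-varying networks with standard connectivity. From almost every prior, if the prior has sufficiently large weight, DFP locks onto the same equilibrium. This persists in all sufficiently close near-potential games, provided that the equilibrium is strict or the perturbation preserves payoff ties.**

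## I. Introduction

In a potential game, one function records the gain from every unilateral deviation [2]. Fictitious play (FP), in which agents best respond to each other's empirical frequencies, approaches the *set* of Nash equilibria (NE) of such a game, in both discrete and continuous time [3], [4]. A designer of an autonomous team needs more, namely that the agents stop changing their actions and keep one pure equilibrium.

Near-potential games allow the utilities to deviate slightly from a potential [5]. Decentralized fictitious play (DFP) replaces the empirical frequencies by estimates averaged over a network [6]. Aydın, Arefizadeh and Eksin [1], extending [5], bound the limiting distance between the DFP frequencies and a single NE. They assume that the equilibria are finite in number and well separated. In their target assignment experiments, however, the actions freeze at an exact equilibrium. Moreover, the equal-distance version of that game has a continuum of equilibria (Section V). This raises the question of whether isolated equilibria are needed at all.

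The closest result is due to Swenson, Murray and Kar [7]. In *regular* potential games, continuous-time FP converges to a pure NE from almost every initial condition. Regularity is generic [8], but it forces the equilibria to be isolated and excludes many structured games. For two agents, the improvement principle restricts switching [9], [10], but it fails for three or more [8]. Convergence to a point without isolated equilibria was recently proved for alternating regret matching [12], for Euclidean follow-the-regularized-leader [13], and for best-response dynamics with a quadratic potential that is strongly concave in each agent's action [11]. Those dynamics slow down near equilibria, whereas the FP vector field need not be small near a mixed equilibrium. In zero-sum games, FP can indeed fail to converge to a point [14].

We prove three results, for any finite numbers of agents and actions.

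- In every potential game, every continuous-time FP path either ends at one pure NE, or leaves some agent permanently tied between two fixed best responses (Theorem 1).
- Without duplicate actions, the first alternative holds from almost every prior, after finitely many switches (Theorem 2). Thus duplicate actions are the only obstruction to removing regularity from [7].
- In such games, from almost every prior of sufficiently large weight, discrete-time DFP locks onto that equilibrium. This also holds in sufficiently close near-potential games, if the equilibrium is strict or ties are preserved (Theorem 3).

Theorem 3 gives exact convergence where [1] gives a neighborhood. It does not subsume [1], which needs no heavy prior. Section V shows that a restriction of this kind is unavoidable.

The main idea is to follow cumulative action counts instead of frequencies. Counts are monotone. Any tame curve with the same limiting counts is eventually monotone too, so it is a feasible way to play, and it cannot raise the potential faster than a best response does. This use of curve selection follows the analysis of gradient flows in [15], [16]. Lemma 3 is a quantitative Sard estimate in the spirit of [17], and Lemma 6 adapts the volume argument of [7].

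## II. Near-Potential Games

A game $\Gamma$ has agents $\mathcal N=\{1,\dots,N\}$, finite action sets $\mathcal A_i$, and utilities $u_i$, extended multilinearly to $X=\prod_i\Delta\mathcal A_i$. Actions are identified with unit vectors. "Almost every" refers to Lebesgue measure.

**Definition 1 (Potential Games)** *A game $\hat\Gamma$ with utilities $\hat u_i$ has potential $u$ if, for all $i$, all $a,a'\in\mathcal A_i$ and all $a_{-i}$,*
$$\hat u_i(a,a_{-i})-\hat u_i(a',a_{-i})=u(a,a_{-i})-u(a',a_{-i})=:g_{i,a,a'}(a_{-i}).\tag{1}$$

Throughout, $\hat\Gamma$ is a potential game with potential $u$.

**Definition 2 (Near-Potential Games [5])** *We write $d(\Gamma,\hat\Gamma)\le\delta$ if $|u_i(a,a_{-i})-u_i(a',a_{-i})-g_{i,a,a'}(a_{-i})|\le\delta$ for all $i,a,a',a_{-i}$.*

**Definition 3 (Duplicates and Ties)** *Two distinct actions $a,a'$ of agent $i$ are duplicates in $\hat\Gamma$ if $g_{i,a,a'}\equiv0$. The game $\Gamma$ preserves ties if $u_i(a,a_{-i})=u_i(a',a_{-i})$ at every pure profile $a_{-i}$ with $g_{i,a,a'}(a_{-i})=0$.*

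Duplicates can always be merged without changing any agent's incentives in $\hat\Gamma$.

## III. Decentralized Fictitious Play

We use the algorithm of [1], [6], started from a prior $x^0\in X$ of weight $W\ge1$. After round $t$, the frequency of agent $i$ is
$$f_{i,t}=\frac{Wx^0_i+a_{i,1}+\dots+a_{i,t}}{W+t}.\tag{2}$$
Agent $i$ holds an estimate $\upsilon^i_{j,t}\in\Delta\mathcal A_j$ of $f_{j,t}$, with $\upsilon^i_{i,t}=f_{i,t}$. Its initial estimates of the other agents are arbitrary. In round $t$ it plays
$$a_{i,t}\in\arg\max_{a\in\mathcal A_i}u_i(a,\upsilon^i_{-i,t-1}),\tag{3}$$
breaking ties in any way. It then averages over its current neighbors $\mathcal N_{i,t}$:
$$\upsilon^i_{j,t}=\sum_{l\in\mathcal N_{i,t}\cup\{i\}}w^i_{jl,t}\,\upsilon^l_{j,t-1},\qquad j\ne i.\tag{4}$$

## IV. Convergence in Potential and Near-Potential Games

### A. Preliminaries

Index the pairs $(i,a)$ by $k$, and regard $u$ as a multilinear polynomial in $n=(n_k)$. Let $\mathcal C$ be the cone of nonnegative vectors in which all agents have the same total $s=\sum_an_{ia}$. For $x=n/s$ we have $\partial_{ia}u(n)=s^{N-1}u(a,x_{-i})$. Define
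$$M(n)=\sum_i\max_a\partial_{ia}u(n),\qquad r_{ia}(n)=\max_{a'}\partial_{ia'}u(n)-\partial_{ia}u(n)\ge0.$$
Thus $r_{ia}=0$ exactly when $a$ is a best response. Since $\sum_a dn_{ia}=ds$ on $\mathcal C$,
$$du=M\,ds-\sum_kr_k\,dn_k.\tag{5}$$

**Definition 4 (FP Path)** *An FP path of $\hat\Gamma$ from $x^0$ is a Lipschitz map $n:[1,\infty)\to\mathcal C$ with $n(1)=x^0$, total $s$ at time $s$, and nondecreasing coordinates, such that $r_k(n(s))\,\dot n_k(s)=0$ for all $k$ and almost all $s$.*

In the time $\log s$, the frequencies $x(s)=n(s)/s$ follow the best-response dynamics $\dot x\in BR(x)-x$. By (5), $u(n(s))$ is $C^1$ with derivative $M(n(s))$.

*Definable* will mean definable in the real field expanded by all real power functions. This structure is o-minimal and polynomially bounded [18]. We use the following facts [19], which also hold within the semialgebraic class.

- **(F1)** Definable sets and maps admit $C^1$ cell decompositions. A point can be chosen definably from each member of a definable family of nonempty sets. Definable functions of one variable are piecewise $C^1$ and monotone.
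- **(F2)** A definable function $f$ on a half-line is either eventually zero, or satisfies $f(s)\sim as^e$ and $sf'(s)/f(s)\to e$ as $s\to\infty$, for some $a\ne0$ and $e\in\mathbb R$.

### B. Convergence Analysis

Fix an FP path, and let $c_k=\lim_{s\to\infty} n_k(s)\in[0,\infty]$. Call $k$ *live* if $n_k(s)<c_k$ for all $s$, and *frozen* otherwise. Split the live indices into $\mathcal B$, where $c_k<\infty$, and $\mathcal U$, where $c_k=\infty$. The set $\mathcal U$ is nonempty. Define the semialgebraic set
$$Z=\{n\in\mathcal C:\ n_k=c_k\ (k\text{ frozen}),\ \ n_k\le c_k\ (k\in\mathcal B),\ \ n_k\ge1\ (k\in\mathcal U)\}.$$
Its slice $Z_s$ at total $s$ is compact. On $Z$, put $\rho_k=c_k-n_k$ for $k\in\mathcal B$ and $\rho_k=n_k$ for $k\in\mathcal U$, and let
$$R(n)=\sum_{k\text{ live}}\rho_kr_k,\qquad \chi(n)=\sum_{k\in\mathcal B}\rho_k+\sum_{k\in\mathcal U}\frac1{n_k}\ \ge\ \frac1s.$$
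The path eventually lies in $Z$, and $\chi\to0$ along it. Our goal is to show that $R$ vanishes on the path after a finite time.

**Lemma 1** *Let $\gamma(s)\in Z_s$ be a definable curve, defined for large $s$. Then $s\sum_kr_k(\gamma)\gamma_k'\ge-o(1)R(\gamma)$. If $\chi(\gamma)\to0$, there is $\alpha>0$ such that $s\gamma_k'\ge\alpha\rho_k(\gamma)$ for all live $k$ and large $s$. In that case $s\sum_kr_k(\gamma)\gamma_k'\ge\alpha R(\gamma)$.*

*Proof:* Frozen coordinates are constant, and so are those with $\rho_k(\gamma)\equiv0$. For any other $k$, let $e$ be the exponent of $\rho_k(\gamma)$ in (F2). If $k\in\mathcal U$, then $e\ge0$ because $\rho_k\ge1$. If $k\in\mathcal B$, then $e\le0$ because $\rho_k$ is bounded. In both cases $s\gamma_k'=(|e|+o(1))\rho_k$. If $\chi(\gamma)\to0$, then $e\ne0$. ∎

Next we compare the potential with a definable function $h(s)$ at scale $s^\lambda$, where $\lambda\in\mathbb R$. For $n\in Z$ with $s$ large, set
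$$\theta=s^{-\lambda}(u(n)-h(s)),\qquad D=s^{1-\lambda}(M(n)-h'(s))-\lambda\theta,\qquad S=s^{-\lambda}R(n).$$
Along the FP path, $s\theta'=D$. Along a curve $\gamma(s)\in Z_s$, (5) gives
$$D=s\theta'+s^{1-\lambda}\sum_kr_k\gamma_k'.\tag{6}$$

**Lemma 2** *Given $h$ and $\lambda$, there is $\kappa>0$ such that the following hold for all $n\in Z$ with $\chi(n)\le\kappa$.*

*(a) If $\theta\ge1/\kappa$ or $-\kappa\le\theta\le0$, then $D\ge\kappa(|\theta|+S)$.*

*(b) If $|\theta|\le s$, then $D\ge\kappa S-2|\theta|-1$.*

*(c) If $|\theta|\le s^\kappa$, then $D\ge-s^{-\kappa}$.*

*Proof:* Each statement weakens as $\kappa$ decreases, so we may treat them separately.

Suppose (a) or (b) fails for all small $\kappa$, and choose a violating point definably in $\kappa$. Since $s\ge1/\kappa$, we may reparametrize these points by $s$. This gives a definable curve on which $\kappa\to0$ and $\chi\to0$. By (6) and Lemma 1, $D\ge s\theta'+\alpha S$ on this curve.

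In case (a), either $\theta\to+\infty$, or $\theta$ tends to zero from below, or $\theta\equiv0$. In each case (F2) gives $s\theta'\ge\alpha'|\theta|$ for some $\alpha'>0$. In case (b), $\theta$ is zero or has exponent at most one, so $s\theta'\ge-2|\theta|-1$ eventually. Thus the curve satisfies the inequality it was chosen to violate.

For (c), take $\kappa_0$ from (b). For $A\ge1$ let
$$Y_A=\{n\in Z:\ \chi\le\kappa_0,\ \ |\theta|\le A\le s,\ \ D<-1/A\}.$$
By (b), $S$ is bounded on $Y_A$. If $s$ were unbounded on $Y_A$, this set would contain a definable curve with $s\to\infty$. On it $s\theta'\to0$, because $\theta$ is bounded. Then (6) and the first part of Lemma 1 would give $D\ge-o(1)$, a contradiction.

Hence $\sup_{Y_A}s$ is finite, where we set it to $1$ if $Y_A$ is empty. It is definable in $A$, so by (F2) it is less than $A^p$ for some $p\ge1$ and all large $A$. A point with large total $s$ therefore does not belong to $Y_{s^{1/p}}$. This is (c). ∎

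The next lemma confines the potential, at points where $R$ is small, to the vicinity of finitely many curves.

**Lemma 3** *There are semialgebraic functions $h_1,\dots,h_\ell$ such that, for every $m>0$ and all $n\in Z$ with $s$ large,*
$$\min_j|u(n)-h_j(s)|\le C_m\big(R(n)\log s+s^{-m}\big).$$

*Proof:* For $\psi\in u(Z_s)$, choose semialgebraically a minimizer $\zeta(s,\psi)$ of $R$ on $\{n\in Z_s:u(n)=\psi\}$. Decompose the domain of $\zeta$ into cells so that, on each two-dimensional cell, $R(\zeta)$ and all $\zeta_k$ are $C^1$ and monotone in $\psi$. For large $s$, the cells are graphs of finitely many functions $h_j$ and bands between such graphs.

Suppose $(s,u(n))$ lies in a band. Keep $s$ fixed, and move $\psi$ from $u(n)$ to an edge $h_j(s)$ in a direction in which $R(\zeta)$ does not increase. On this arc, each $\rho_k$ is monotone with values in $[0,Cs]$, and $r_k\le\min\{Cs^{N-1},R(n)/\rho_k\}$. By (5) with $ds=0$,
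$$|u(n)-h_j(s)|\le\sum_{k\text{ live}}\int_0^{Cs}\min\{Cs^{N-1},R(n)/\rho\}\,d\rho.$$
Splitting the integral at $\rho=s^{1-N-m}$ gives the bound. ∎

**Lemma 4** *For some $j$, the path satisfies $u(n(s))-h_j(s)=O(s^{-m})$ for every $m$.*

*Proof:* Say that a definable $h$ *witnesses* $\lambda$ if $u(n(s))-h(s)=O(s^\lambda)$. Let $\Lambda$ be the set of witnessed exponents. It contains $N$.

We first show that one $h_j$ witnesses all of $\Lambda$. Let $h$ witness $\lambda$. Then $\theta$ is bounded on the path, so $D=s\theta'\le1$ along a sequence of times tending to infinity. By Lemma 2(b), $R=O(s^\lambda)$ along that sequence. By Lemma 3, for some $j$ we have $h-h_j=O(s^\lambda\log s)$ along a subsequence. Then (F2) gives $h-h_j=O(s^\lambda)$ for all large $s$, so $h_j$ witnesses $\lambda$. There are finitely many $h_j$, and a witness of $\lambda$ witnesses every larger exponent. The claim follows.

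Suppose now that $\lambda=\inf\Lambda$ is finite, and take $h=h_j$. On the path, $\theta=O(s^\epsilon)$ for every $\epsilon>0$. By Lemma 2(c), $\theta-s^{-\kappa}/\kappa$ is eventually nondecreasing, so $\theta$ has a limit $\theta_\infty\in(-\infty,\infty]$. If $\theta_\infty=\infty$, Lemma 2(a) gives $s\theta'\ge\kappa\theta$. Then $\theta$ grows at least like $s^\kappa$, which is impossible.

Replace $h$ by $h+\theta_\infty s^\lambda$, so that $\theta\to0$, and take the corresponding new $\kappa$. By (c), $\theta-s^{-\kappa}/\kappa$ is eventually nondecreasing with limit zero, so $\theta\le s^{-\kappa}/\kappa$. By (a), $\min\{s^\kappa\theta,0\}$ is eventually nondecreasing, so $\theta\ge-Cs^{-\kappa}$. Hence $\lambda-\kappa\in\Lambda$, a contradiction. ∎

From now on, $h$ is the semialgebraic function given by Lemma 4. Put
$$\varphi(n)=u(n)-h(s),\qquad E(n)=M(n)-h'(s).$$
Along the path, $\varphi'=E$. The following lemma will show that $\varphi$ cannot be as small as Lemma 4 says unless it eventually vanishes.

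**Lemma 5** *There are $\kappa>0$ and $p>1$ such that, for all $n\in Z$ with $\chi\le\kappa$, $s$ large and $|\varphi|\le s^{-p}$,*
$$\varphi>0\ \Rightarrow\ sE\ge-\varphi/\kappa,\qquad\qquad\varphi<0\ \Rightarrow\ E\ge|\varphi|^{1-1/p}.$$

*Proof:* Let $Y(\kappa,s,A)$ be the set of $n\in Z_s$ with $\chi\le\kappa$ for which either

- $\varphi>0$ and $sE\le-\varphi/\kappa$, or
- $\varphi<0$ and $E\le A|\varphi|$.

*Step 1: For some $\kappa$, $|\varphi|$ is bounded away from zero on each set $Y(\kappa,s,A)$, $A\ge1$.*

Suppose not. Choose an offending pair $(s,A)$ semialgebraically in $\kappa$, and reparametrize by $s$, so that $\kappa(s)\to0$. The values of $\varphi$ on $Y(\kappa(s),s,A(s))$ form a semialgebraic set accumulating at zero. This set contains an interval on one side of zero, and we may take the same side for all large $s$. Choose semialgebraically
$$\zeta(s,z)\in Y(\kappa(s),s,A(s)),\qquad\varphi(\zeta(s,z))=\pm z,\qquad0<z<z_0(s).$$
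The limit $\gamma(s)=\lim_{z\to0}\zeta(s,z)$ lies in $Z_s$, and $\chi(\gamma(s))\to0$.

Apply Lemma 8 of the Appendix. For large $s$ and small $z$, each coordinate is either equal to the constant $c_k$ or belongs to one of two classes.

- $k\in I$: here $\rho_k(\gamma(s))>0$, so $\gamma_k'(s)>0$ by Lemma 1. As $z\to0$, we have $\partial_s\zeta_k\to\gamma_k'(s)$ and $z\partial_z\zeta_k\to0$.
- $k\in J\subseteq\mathcal B$: here $\rho_k(\zeta)\sim a_k(s)z^{\beta_k}$ with $\beta_k>0$. As $z\to0$, we have $\partial_s\zeta_k=-(a_k'/a_k+o(1))\rho_k$ and $z\partial_z\zeta_k=-(\beta_k+o(1))\rho_k$.

By (F2), there are $C,\beta>0$, independent of $s$, with $|sa_k'/a_k|<C$ and $\beta_k>\beta$ for $k\in J$. Fix a large $s$ with $\kappa(s)<\beta/C$. Put
$$P=\sum_{k\in I}r_k(\zeta),\qquad Q=\sum_{k\in J}\rho_k(\zeta)r_k(\zeta).$$
Apply (5) to $\zeta$, first in the variable $s$ and then in $z$. For small $z$,
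$$E=\sum_kr_k\partial_s\zeta_k\ge\epsilon P-\frac CsQ,\qquad\varphi=-\sum_kr_k\,z\partial_z\zeta_k\ge\beta Q-\omega(z)P,\tag{7}$$
where $\epsilon>0$ and $0<\omega(z)\to0$. Eliminating $Q$ gives, for small $z$,
$$E\ge\frac\epsilon2P-\frac C{\beta s}\varphi.$$
If $\varphi>0$, then $sE\ge-(C/\beta)\varphi>-\varphi/\kappa(s)$. If $\varphi<0$, then (7) gives $P\ge|\varphi|/\omega(z)$, so $E/|\varphi|\to\infty$ as $z\to0$. Both conclusions contradict $\zeta\in Y(\kappa(s),s,A(s))$.

*Step 2: The bound is polynomial.*

Fix $\kappa$ from Step 1, and let $\mu(s,A)=\min\{1,\inf_{Y(\kappa,s,A)}|\varphi|\}>0$. This function is semialgebraic and nonincreasing in $A$. By cell decomposition, it is continuous on a region $\{s\ge s_0,\ A>A_0(s)\}$ with $A_0$ continuous. Together with monotonicity, this shows that $\mu^*(A)=\inf_{s_0\le s\le A}\mu(s,A)$ is positive. By (F2), $\mu^*(A)>A^{-p}$ for some $p>1$ and all large $A$.

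Given $n$ as in the statement with $\varphi\ne0$, take $A=|\varphi|^{-1/p}\ge s$. Then $|\varphi|=A^{-p}<\mu(s,A)$. Hence $n\notin Y(\kappa,s,A)$, which gives both implications. ∎

We can now prove the main result.

**Theorem 1** *Let $n(\cdot)$ be any FP path of any finite potential game. There is $s^*<\infty$ such that every action whose count increases after $s^*$ is a best response at every time $s\ge s^*$. Consequently, at least one of the following holds.*

*i) From $s^*$ on, the agents play one fixed pure NE.*

*ii) Some agent has two fixed actions that are both best responses at every $s\ge s^*$.*

*Proof:* By Lemma 4, Lemma 5 applies on the path at all large times. If $\varphi$ were positive at such a time, $s^{1/\kappa}\varphi$ would be nondecreasing from then on, contrary to Lemma 4. So $\varphi\le0$ eventually.

While $\varphi<0$, we have $\frac d{ds}|\varphi|^{1/p}\le-1/p$. Hence $\varphi$ reaches zero in finite time and stays there. From then on $\varphi=E=0$, and Lemma 2(a) with $\lambda=0$ gives $R=0$ at all large times. On the path, $\rho_k>0$ for every live $k$, so $r_k=0$ for every live $k$. Choose $s^*$ large enough that the frozen counts have also stopped changing.

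If some agent has two live actions, *ii)* holds. Otherwise each agent $i$ plays a single action $b_i$ after $s^*$. Then $x(s)\to b$, and $b$ is a NE by continuity. ∎

Theorem 1 replaces the two-agent improvement principle by an eventual statement valid for any number of agents. If every agent has a unique best response at arbitrarily late instants, then play must freeze. It remains to show that permanent ties are exceptional. The following lemma is proved in the Appendix.

**Lemma 6** *Suppose $\hat\Gamma$ has no duplicate actions.*

*i) For almost every $x^0$, the FP path is unique, and all best responses are unique outside a locally finite set of times.*

*ii) If $F\subset X$ is a null set, then for almost every $x^0$ we have $x(s)\notin F$ for almost every $s$.*

**Theorem 2** *Suppose the potential game $\hat\Gamma$ has no duplicate actions. For almost every $x^0\in X$, the FP path is unique, plays pure profiles, and switches only finitely many times. Its last profile $b$ is a pure NE, and $\|x(s)-b\|=O(1/s)$.*

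*Proof:* Lemma 6*i)* excludes alternative *ii)* of Theorem 1 and allows only finitely many switches before $s^*$. Afterwards, $x(s)=b+(s^*/s)(x(s^*)-b)$. ∎

Both theorems depend only on best responses, so they also hold in weighted potential games.

### C. Decentralized Play

We use the network conditions of [1].

**Assumption 1** *There is a strongly connected directed graph on $\mathcal N$ such that each of its edges $(i,l)$ satisfies $l\in\mathcal N_{i,t}$ at least once in any $T_B$ consecutive rounds.*

**Assumption 2** *The weights in (4) sum to one, and each is at least $\eta>0$.*

The tracking bound $O(\log t/t)$ of [21] is not sufficient here, since errors must remain small relative to frozen counts forever. The logarithm can be removed.

**Lemma 7** *Under Assumptions 1–2, there are $C_0$ and $\varrho<1$, depending only on $N,T_B,\eta$, such that*
$$\|\upsilon^i_{j,t}-f_{j,t}\|_\infty\le C_0\Big(\varrho^t+\frac1{W+t}\Big).$$

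*Proof:* Fix $j$. The errors $e^i_t=\upsilon^i_{j,t}-f_{j,t}$, $i\neq j$, satisfy
$$e^i_t=\sum_{l\ne j}w^i_{jl,t}e^l_{t-1}-(f_{j,t}-f_{j,t-1}).$$
Within any $NT_B$ rounds, a walk can get from any $i$ to $j$ along available edges, waiting on self-loops. Hence a product of $NT_B$ consecutive coefficient matrices has row sums at most $1-\eta^{NT_B}$. It follows that
$$\|e^i_t\|_\infty\le C\varrho^t+C\sum_{\tau=1}^t\frac{\varrho^{t-\tau}}{W+\tau}.$$
Now use $(W+t)/(W+\tau)\le1+t-\tau$. ∎

**Theorem 3** *Suppose $\hat\Gamma$ has no duplicate actions, and fix $T_B$ and $\eta$. For almost every $x^0\in X$, with $b$ as in Theorem 2, there are a neighborhood $V$ of $x^0$ and constants $\delta_0,W_0,C_1>0$ with the following property.*

*Let $d(\Gamma,\hat\Gamma)\le\delta_0$, and suppose that $\Gamma$ preserves ties or that $b$ is a strict NE of $\hat\Gamma$. Then every run of DFP in $\Gamma$ under Assumptions 1–2, from a prior in $V$ of weight $W\ge W_0$, satisfies*
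$$(a_{1,t},\dots,a_{N,t})=b\qquad\text{for all }t\ge C_1W.$$
*Moreover, $b$ is a NE of $\Gamma$, and $f_t\to b$.*

*Proof:* We find a region in which $b$ is the only best response, show that DFP enters it, and show that DFP stays there.

*Step 1: The region.* For a pure profile $b$, call the coordinates $(j,a)$ with $a\ne b_j$ the *off-$b$ coordinates*. They are affine coordinates on $X$. Fix $i$ and $a\ne b_i$, and write $g=g_{i,b_i,a}$. Let $m$ be the least number of agents deviating from $b$ in a profile $a_{-i}$ with $g(a_{-i})\ne0$. Summing over the profiles with exactly $m$ deviators, define
$$g^\circ(\xi)=\sum_{a_{-i}}g(a_{-i})\prod_{j\ne i:\,a_j\ne b_j}\xi_{j,a_j}.$$
This is a nonzero homogeneous polynomial of degree $m$. If $x$ has off-$b$ coordinates $\xi/s$ with $\xi$ bounded, then
$$g(x_{-i})=s^{-m}\big(g^\circ(\xi)+O(1/s)\big).\tag{8}$$

Apply Lemma 6*ii)* to the zero sets of these finitely many polynomials, over all $b,i,a$. For almost every $x^0$, the final profile $b$ and the vector $c$ of final off-$b$ counts then satisfy $g^\circ(c)\ne0$ for all $i,a$. Since $b_i$ is eventually a best response, (8) forces $g^\circ(c)>0$. Choose $\epsilon>0$ such that all these polynomials exceed $\epsilon$ whenever $\|\xi-c\|_\infty\le2\epsilon$.

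Let $d(\Gamma,\hat\Gamma)\le\delta$. The difference $u_i(b_i,a_{-i})-u_i(a,a_{-i})-g(a_{-i})$ is bounded by $\delta$. It vanishes on profiles with fewer than $m$ deviators, either because ties are preserved or because strictness gives $m=0$. For $x$ as in (8) with $\|\xi-c\|_\infty\le2\epsilon$, we obtain
$$u_i(b_i,x_{-i})-u_i(a,x_{-i})\ge s^{-m}(\epsilon-C/s-C\delta).\tag{9}$$
Fix $s_1\ge\max\{2,s^*\}$ and $\delta_0$ so that the right side is positive for $s\ge s_1$ and $\delta\le\delta_0$.

*Step 2: Entry.* Define $n^W(1+t/W)=(1+t/W)f_t$, and interpolate linearly. These maps are uniformly Lipschitz. Consider any sequence of runs with $W\to\infty$, $\delta\to0$ and priors tending to $x^0$, and any locally uniform limit $n$ of a subsequence.

Suppose $r_k(n(s))>0$ at some $s>1$. By Lemma 7 and (3), late runs in the subsequence do not play $k$ on a fixed interval around $s$. So $n_k$ is constant there. Thus $n$ is an FP path from $x^0$, and it is the unique one.

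By the Arzelà–Ascoli theorem, we can therefore choose $V$, $W_0$ and a smaller $\delta_0$ with the following property. In every run, the off-$b$ coordinates of $(1+t_1/W)f_{t_1}$ are within $\epsilon$ of $c$, where $t_1=\lceil(s_1-1)W\rceil$.

*Step 3: Invariance.* For $t\ge t_1\ge W$ and $s=1+t/W$, Lemma 7 gives $s\|\upsilon^i_{j,t}-f_{j,t}\|_\infty\le C/W$. Increase $W_0$ so that this is at most $\epsilon$. If the off-$b$ coordinates of $sf_t$ are within $\epsilon$ of $c$, then (9) applies to every agent's estimates. All agents then play $b$ in round $t+1$, which leaves those coordinates unchanged.

By induction, $b$ is played in every round after $t_1$. Frequencies and estimates converge to $b$, so $b$ is a NE of $\Gamma$ by (3). ∎

The theorem includes the case $\Gamma=\hat\Gamma$. The proof also covers standard FP, where the estimates are exact.

The thresholds can be made uniform on most priors. Given $\epsilon>0$, take a compact set of good priors of normalized measure at least $1-\epsilon$, and cover it by finitely many neighborhoods $V$. One choice of $\delta_0,W_0,C_1$ then works on the whole set.

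## V. Target Assignment and the Role of the Hypotheses

In the experiment of [1], $N$ agents choose among $K$ targets. Agent $i$ earns $1/d_{ik}$ if it is alone at target $k$, and zero otherwise. When $d_{ik}=d_k$ for all $i$, this is a potential game whose potential is the sum of $1/d_k$ over the occupied targets.

For $K=N\ge4$ and equal distances, the game has a continuum of equilibria. Let agent $i\in\{1,2,3,4\}$ choose target $i+1$ with probability $y_i$ and target $i$ otherwise, with indices modulo 4. Give every other agent a separate remaining target. The two targets of agent $i$ are free with probabilities $y_{i+1}$ and $1-y_{i-1}$. For $y$ near $(\frac12,\frac12,\frac12,\frac12)$, its other targets are free with probability near $\frac14$ or zero. Hence all such $y$ with $y_1+y_3=y_2+y_4=1$ are equilibria. Neither the finiteness assumption of [1] nor the regularity assumption of [7] holds for this game.

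**Corollary 1** *Let $K\ge N\ge2$, and fix $d_1,\dots,d_K>0$. Suppose that $K=N$ or that the $d_k$ are distinct. Given $T_B,\eta$ and $\epsilon>0$, there are $\delta_0,W_0>0$ such that the following holds whenever $|d_{ik}-d_k|\le\delta_0$ for all $i,k$ and $W\ge W_0$. If the agents draw their priors independently and uniformly, then with probability at least $1-\epsilon$, DFP under Assumptions 1–2 reaches a collision-free assignment in finitely many rounds and keeps it forever.*

*Proof:* The game with distances $d_k$ has no duplicates, since $k$ is strictly better than $k'$ when all other agents choose $k'$. Its pure NE are collision-free, since a colliding agent can move to an empty target. If $K=N$, these equilibria are strict. If the $d_k$ are distinct, all ties are between zero payoffs and are preserved. Apply Theorem 3 with uniform thresholds. ∎

The following examples show why the hypotheses are present.

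*Duplicates.* In a game with constant payoffs, every way of playing is an FP path, so frequencies need not converge.

*Exceptional priors.* At any mixed NE, the frequencies can stay constant.

*Prior weight.* Take two agents, two equidistant targets and exact estimates. Suppose $W(x^0_{i1}-x^0_{i2})\in(0,1)$ for both agents. Both choose target 2, then both choose target 1, and they collide forever. Thus for each fixed $W$, an open set of priors can fail to lock in. The threshold $W_0$ must depend on the prior.

*Ties.* Take two agents with actions $\{1,2,3\}$. Let $u=0$ on $\{1,2\}^2$, and let $u(a,3)=u(3,a)=-a$ for $a=1,2,3$. There are no duplicates, and action 3 is strictly dominated. Adding an arbitrarily small multiple of matching pennies on $\{1,2\}^2$ gives a game with no pure NE, in which no run can lock in.

## VI. Conclusion

Isolated equilibria are not needed for continuous-time FP to select a single equilibrium in a potential game. On every path, the actions still in use become permanent best responses after a finite time. Without duplicate actions, almost every path therefore ends at one pure NE. DFP with a sufficiently heavy prior inherits this behavior, including in nearby games that preserve ties. Our proofs give no explicit bounds on $s^*$, $W_0$ or $\delta_0$, and finding such bounds for structured games remains open.

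## Appendix

The first lemma is a standard consequence of Puiseux expansion with a parameter. We include the argument.

**Lemma 8** *Let $f(s,z)$ be semialgebraic, defined for large $s$ and $0<z<z_0(s)$. The following hold for all large $s$, with limits taken as $z\to0$.*

*i) If $f\to f_0(s)\in\mathbb R$, then $\partial_sf\to f_0'(s)$ and $z\partial_zf\to0$.*

*ii) Either $f=0$ for small $z$, or $f\sim a(s)z^\beta$, where $a\ne0$ is semialgebraic and $\beta\in\mathbb Q$ does not depend on $s$. In the latter case, $\partial_sf/f\to a'/a$ and $z\partial_zf/f\to\beta$.*

*Proof:* By cell decomposition, $f$ is $C^1$ for large $s$ and small $z$. The statements about $\partial_z$ follow from (F2) in the variable $1/z$.

For *i)*, let $F=f-f_0$. The limit of $\partial_sF$ exists in $[-\infty,\infty]$ and is semialgebraic in $s$. If it were positive on an interval, cell decomposition would give a rectangle $[s',s'']\times(0,z_1)$ on which $\partial_sF\ge\epsilon>0$. Integrating in $s$ contradicts $F\to0$. A negative limit is excluded in the same way. So the limit is zero for all but finitely many $s$.

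For *ii)*, $f$ satisfies a nonzero polynomial relation in $(s,z,f)$. Its Newton polygon leaves finitely many possible exponents $\beta$, apart from finitely many $s$. Each exponent occurs on a semialgebraic set of $s$, so one alternative holds for all large $s$. Apply *i)* to $z^{-\beta}f$. ∎

*Proof of Lemma 6:* Use the time $\tau=\log s$. Identify the affine hull of $X$ with $\mathbb R^\nu$ by dropping one coordinate per agent. Each $g_{i,a,a'}$ with $a\neq a'$ is a nonzero polynomial that does not involve agent $i$'s coordinates. Let $\mathcal Q$ be the set of their irreducible factors, up to scalars. Let $H\subset X$ be the union of the zero sets of these factors. Off $H$, best responses are unique and locally constant.

For a pure profile $b$, put $L_bq=\nabla q\cdot(b-x)$. Let $G\subset X$ be the union of

- the sets $\{q=q'=0\}$, for distinct $q,q'\in\mathcal Q$, and
- the sets $\{q=L_bq=0\}$, for $q\in\mathcal Q$ and $b$ such that $q$ does not divide $L_bq$.

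Each of these is the common zero set of two coprime polynomials, so it has dimension at most $\nu-2$. Hence the $\epsilon$-neighborhood of $G$ has volume $O(\epsilon^2)$ [22].

*Crossings.* Suppose a path arrives at $y\in H\setminus G$ from outside $H$ while playing $b$. Exactly one $q$ vanishes at $y$. It does not divide $L_bq$, since otherwise $q(x(\tau))$ would solve a homogeneous linear differential equation and could not reach zero. Thus $L_bq(y)\ne0$.

If $q$ involves agent $i$, then $q$ divides no $g_{i,a,a'}$. So $b_i$ is that agent's unique best response throughout a neighborhood of $y$. Every FP path near $y$ therefore satisfies $dq/d\tau=L_bq\ne0$. The path crosses $H$ transversally, continues uniquely, and plays a pure profile $b^+$ on the other side.

The profile $b^+$ differs from $b$ only for agents not involved in $q$, so $\nabla q\cdot(b^+-b)=0$. At the crossing, the derivative of the flow is multiplied by
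$$\mathrm{Id}+\frac{(b^+-b)\nabla q^{\top}}{L_bq},$$
which has determinant one.

*Volume.* Let $\Omega_\tau$ be the set of interior priors outside $H$ whose path meets $H$ up to time $\tau$ only in finitely many such crossings, and has $x(\tau)\notin H$. This set is open. On it, the map $x^0\mapsto x(\tau)$ is smooth with Jacobian $e^{-\nu\tau}$. It is injective, because at a crossing the sign of $L_bq$ determines the side of arrival. Hence, for Borel sets $F$,
$$\mathrm{vol}\{x^0\in\Omega_\tau:\ x(\tau)\in F\}\le e^{\nu\tau}\,\mathrm{vol}(F).\tag{10}$$

*Global existence.* For interior $x^0\notin H$, let $\tau^*=\sup\{\tau:x^0\in\Omega_\tau\}>0$. This is a lower semicontinuous function of $x^0$. Suppose $\tau^*<\infty$, and let $y$ be the limit of the path at $\tau^*$. We claim that $y\in G$.

Suppose not. If there are finitely many crossings before $\tau^*$, the construction continues past $\tau^*$, which is impossible. So crossings accumulate at $\tau^*$. The late ones all cross the single factor $q$ vanishing at $y$, and the agents involved in $q$ have constant best responses near $y$. These crossings are transversal, so $q$ does not divide the corresponding $L_bq$. Hence $L_bq(y)\ne0$, and $q(x(\tau))$ is strictly monotone just before $\tau^*$. This contradicts the accumulation of crossings.

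Speeds are bounded. So if $\epsilon<\tau^*\le T$, then for almost every $\tau\in(\tau^*-\epsilon,\tau^*)$ we have $x^0\in\Omega_\tau$ and $\mathrm{dist}(x(\tau),G)\le C\epsilon$. Integrating (10) over $\tau\in[0,T]$ gives
$$\epsilon\,\mathrm{vol}\{\epsilon<\tau^*\le T\}\le Te^{\nu T}\,O(\epsilon^2).$$
Letting $\epsilon\to0$ shows that $\tau^*=\infty$ almost everywhere, which proves *i)*. Statement *ii)* follows from (10) and Fubini's theorem. ∎

The passage from discrete play to the differential inclusion in Theorem 3 is a finite-horizon version of the approximation method of [20].
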